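# Hidden Symmetries of ReLU Networks: A Short Proof by Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permuting or positively rescaling the hidden neurons of a ReLU network preserves its function. For which architectures can these be the only redundancies? A theorem of Grigsby, Lindsey and Rolnick provides a positive-measure set of parameters with no other symmetries when every layer is at least as wide as the input. We give a short, self-contained proof that restricts the network to a line and compares the rational linear relations among its slopes. It applies in every input dimension once the hidden widths are at least two. We then treat hidden layers of width one, where the original statement needs a correction, and determine exactly which architectures satisfy its conclusion.

## 1. Introduction

A neural network is specified by its weights and biases, but the object of interest is the function they define. For a fully connected ReLU network, two operations on the parameters never affect that function:

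- **Permutation (P).** Relabel the neurons of a hidden layer.
- **Scaling (S).** Multiply the pre-activation of a hidden neuron by $c>0$, and its outgoing weights by $1/c$.

A parameter has a *hidden symmetry* if its function is also computed by a parameter that cannot be reached through these operations. Theorem 4.1 of Grigsby et al. (2023) asserts that if $n_0\le n_\ell$ for all $\ell$, then the architecture $(n_0,\dots,n_d)$ has a positive-measure set of parameters without hidden symmetries. The difficulty is that the competing parameter is arbitrary. Its neurons may coincide, cancel, or be invisible in the function.

Our results are the following.

- We prove the conclusion whenever all hidden layers have width at least two (Theorem 4.1). This includes the theorem of Grigsby et al. for every $n_0\ge2$. The complete proof occupies Appendices A–C and relies on no earlier result about networks.
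- We show that for $n_0=1$ the statement as printed has exceptions, the smallest being $(1,1,1,1,1)$ (Proposition 5.1).
- We prove the conclusion for every architecture not excluded by that proposition (Theorem 4.2). The original statement is therefore established in every case in which it is true.

## 2. Related Work

Previous existence proofs for deep networks study the bent hyperplanes along which neurons switch. Phuong & Lampert (2020) treat non-increasing widths, with a genericity assumption on the competitor. Rolnick & Kording (2020) reconstruct parameters from intersections of bent hyperplanes. Grigsby et al. (2023) use polyhedral complexes and transversality to construct networks to which that reconstruction applies.

The closest work is Grillo & Montúfar (2026), who obtain an open set of parameters without hidden symmetries whenever the input and hidden widths are at least two. For $n_0\ge2$, the statement of Theorem 4.1 is thus due to them. Their proof develops weighted polyhedral complexes, extracts the order of the layers from the local geometry of the breakpoints, and passes through identifiability among generic parameters. The proof below uses none of these steps, and a single dimension count handles all competitors at once. It also covers $n_0=1$, where bent hyperplanes are points and have no crossings to examine.

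Several of our ingredients are borrowed. Expanding a network as a sum over paths is standard (e.g. Hanin & Rolnick, 2019). Stock & Gribonval (2023) and Bona-Pellissier et al. (2022) use path products and the span of path activations to study *local* identifiability. Bona-Pellissier et al. (2023) identify networks one layer at a time, under different hypotheses. Sawtooth networks come from work on expressivity (Montúfar et al., 2014; Telgarsky, 2016), and a variant with one reversed neuron per layer appears in Serra et al. (2018). What we add is the use of linear relations over $\mathbb Q$ to force the activation patterns of an arbitrary competitor.

## 3. Notation and Background

A *network* of architecture $(n_0,\dots,n_d)$ is a tuple $\theta=(A^1,\dots,A^d)$ of affine maps $A^\ell(x)=W^\ell x+b^\ell$ from $\mathbb R^{n_{\ell-1}}$ to $\mathbb R^{n_\ell}$. With $\sigma$ the coordinatewise ReLU, it computes
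$$F_\theta=A^d\circ\sigma\circ A^{d-1}\circ\cdots\circ\sigma\circ A^1 .$$
As in Grigsby et al. (2023), the parameter space $\Omega$ consists of the networks with $b^d=0$. Auxiliary networks in our proofs may have any output bias.

Operations (P) and (S) generate the group $G$ of tuples $g=(g_1,\dots,g_{d-1})$, where each $g_\ell$ is a permutation matrix times a positive diagonal matrix. It acts by $A^\ell\mapsto g_\ell\circ A^\ell\circ g_{\ell-1}^{-1}$, with $g_0$ and $g_d$ the identity. We write $\theta'\sim\theta$ for networks in the same orbit. A parameter $\theta\in\Omega$ has *no hidden symmetries* if every $\theta'\in\Omega$ with $F_{\theta'}=F_\theta$ satisfies $\theta'\sim\theta$.

For an affine map $\iota$ into $\mathbb R^{n_0}$, let $\theta\circ\iota$ be the network with $A^1$ replaced by $A^1\circ\iota$. This operation commutes with $G$.

A *path product* is the product of the weights along a path from an input to an output. We call $\theta$ *generic* if

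- **(G1)** its path products are linearly independent over $\mathbb Q$, and
- **(G2)** its hidden biases are linearly independent over the field generated by its weights.

Each condition can fail only on the zero sets of countably many nonzero polynomials, so almost every parameter is generic. The weights and hidden biases of a generic network are nonzero.

A network is *scalar* if $n_0=n_d=1$. A neuron is *on* at $x$ if its pre-activation is positive, and the *pattern* $s^\ell(x)\in\{0,1\}^{n_\ell}$ records which neurons of layer $\ell$ are on. For a scalar network, put
$$S_\theta(x)=s^1(x)\otimes\cdots\otimes s^{d-1}(x)\ \in\ T:=\mathbb Q^{n_1}\otimes\cdots\otimes\mathbb Q^{n_{d-1}},$$
with $T=\mathbb Q$ and $S_\theta=1$ if $d=1$. The standard basis of $T$ is indexed by paths. Let $\mu_\theta:T\to\mathbb R$ be the $\mathbb Q$-linear map sending each path to its product. Then (G1) says that $\mu_\theta$ is injective.

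For any scalar network, all but finitely many $x\in\mathbb R$ are *regular*, meaning that the patterns are constant near $x$. At a regular point,
$$\text{slope of }F_\theta\text{ at }x=W^d\operatorname{diag}(s^{d-1})\cdots W^2\operatorname{diag}(s^1)W^1=\mu_\theta(S_\theta(x)).\tag{1}$$

## 4. Main Result

**Theorem 4.1.** *If $n_1,\dots,n_{d-1}\ge2$, then for any $n_0,n_d\ge1$, a positive-measure subset of $\Omega$ has no hidden symmetries.*

**Proof Sketch.** Restricting to the coordinate axes reduces the problem to scalar networks (Appendix A). We take $\theta$ generic and close to a sawtooth. There is then a finite set of inputs at which the tensors $S_\theta(x)$ span $T$ (Appendix B).

By (1), the slopes at these inputs span a rational vector space of dimension $\dim T$. Any competitor $\theta'$ has only $\dim T$ paths, so its path products must be independent too. Hence the tensors $S_{\theta'}(x)$ satisfy exactly the same linear relations as the tensors $S_\theta(x)$.

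A first-layer neuron switches at most once along the line. Together with these relations, this forces the first layers of $\theta$ and $\theta'$ to have the same patterns. Where that pattern is constant, the first layer can be absorbed into the second, and induction on depth completes the argument (Appendix C).

Hidden layers of width one reduce to the same result (Appendix D), giving a complete answer.

**Theorem 4.2.** *For an arbitrary architecture, a positive-measure subset of $\Omega$ has no hidden symmetries if and only if there is no $\ell$ with $1\le\ell\le d-3$ and $n_\ell=n_{\ell+1}=1$.*

## 5. A Mechanism That Forces Hidden Symmetries

**Proposition 5.1.** *If $n_\ell=n_{\ell+1}=1$ for some $1\le\ell\le d-3$, then every generic parameter has a hidden symmetry.*

*Proof.* Let $u$ be the pre-activation of layer $\ell$. Layer $\ell+1$ outputs $\phi(u)=\sigma(w\sigma(u)+b)$, where $w,b\ne0$. An affine change of $u$ can be absorbed into $A^\ell$. An affine change of $\phi$ can be absorbed into $A^{\ell+2}$, which has a bias because $\ell+2<d$. Each identity below therefore gives another parameter with the same function.

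1. If $w>0$ and $b>0$, use $\phi(u)=\sigma(w\sigma(u+1)-w)+b$.
2. If $w>0$ and $b<0$, use $\phi(u)=\sigma(w\sigma(u+b/w)+1)-1$.
3. If $w<0$ and $b<0$, then $\phi=0$, and we may replace $W^{\ell+2}$ by $0$.
4. If $w<0$ and $b>0$, use $\phi(u)=b-\phi(-b/w-u)$.

The first two changes reverse the sign of $b^{\ell+1}$, and the third creates a zero weight. No element of $G$ does either.

The fourth change negates $W^\ell$ and $W^{\ell+2}$, so it preserves each path product. These products are distinct, so an element of $G$ with the same effect would have to be a pure scaling. But scalings preserve signs. ∎

Related translation and reflection symmetries of three-layer networks are described by Gegenfurtner et al. (2026).

## 6. Conclusions and Further Questions

A sawtooth exhibits as many rationally independent slopes as its architecture allows, and this leaves a competitor no room to be degenerate. The only obstruction to a positive-measure set without hidden symmetries is a pair of adjacent one-neuron hidden layers followed by another hidden layer.

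Our argument examines the function near a number of points exponential in the depth. It would be interesting to know whether polynomially many can suffice. The argument also gives no useful estimate of how often a random initialization has no hidden symmetries.

## Appendix A. Gluing Along Lines

We regard a point $y$ as a constant map, so that $\eta\circ y$ is a network with first-layer bias $A^1(y)$.

**Lemma A.1.** *Let $\eta,\eta'$ be networks of the same architecture, and suppose the weights of $\eta$ are nonzero elements of a field $K\subseteq\mathbb R$. Let $\iota_1,\dots,\iota_r:\mathbb R\to\mathbb R^{n_0}$ be affine maps whose images affinely span $\mathbb R^{n_0}$. Suppose each two consecutive images share a point $y$ for which the hidden biases of $\eta\circ y$ are linearly independent over $K$. If $\eta'\circ\iota_j\sim\eta\circ\iota_j$ for all $j$, then $\eta'\sim\eta$.*

*Proof.* Choose $g^{(j)}\in G$ taking $\eta\circ\iota_j$ to $\eta'\circ\iota_j$. Both $g^{(j)}$ and $g^{(j+1)}$ take $\eta\circ y$ to $\eta'\circ y$, so $g=(g^{(j)})^{-1}g^{(j+1)}$ fixes $\eta\circ y$.

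Thus $W^\ell g_{\ell-1}=g_\ell W^\ell$ for $2\le\ell\le d$. Each column of $g_{\ell-1}$ has a single nonzero entry, so descending from $g_d=I$ shows that all the $g_\ell$ have entries in $K$. Each hidden $g_\ell$ also fixes a bias vector whose entries are independent over $K$. Hence $g_\ell=I$.

The $g^{(j)}$ therefore coincide. The networks $g^{(1)}\eta$ and $\eta'$ have the same later layers, and their first layers agree on an affinely spanning set. So they are equal. ∎

Call an architecture *good* if $\Omega$ has a nonempty open subset in which almost every parameter has no hidden symmetries.

**Lemma A.2.** *If $(1,n_1,\dots,n_{d-1},1)$ is good, then so is $(n_0,n_1,\dots,n_d)$.*

*Proof.* The case $d=1$ is trivial. Otherwise, let $V$ be the given open set. Form $\theta^{(i)}$ from $\theta$ by keeping only input $i$ and output $1$. The set of $\theta$ with every $\theta^{(i)}\in V$ is open. It is nonempty because the columns of $W^1$ may be taken equal. Almost every $\theta$ in it is generic and has no hidden symmetries in any $\theta^{(i)}$.

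Take such a $\theta$, and suppose $F_{\theta'}=F_\theta$. Keep only output $1$ and apply Lemma A.1 to the coordinate axes, with $y=0$. After acting by $G$, we may assume that $\theta'$ and $\theta$ have the same hidden layers.

If they differed at an output neuron, the difference would be a nonzero linear form vanishing on all values of the last hidden layer. Adding a suitable multiple of it to the output neuron of $\theta^{(1)}$ would create a zero weight without changing the function. That would be a hidden symmetry of $\theta^{(1)}$. Hence $\theta'=\theta$. ∎

## Appendix B. Test Sets and Sawtooth Networks

In Appendices B and C, $\theta$ is a scalar network with all hidden widths at least two. When $d\ge2$, write
$$n=n_1,\qquad A^1=(z_1,\dots,z_n),\qquad \eta=(A^2,\dots,A^d),\qquad T=\mathbb Q^n\otimes T_1 .$$
We use the first-layer patterns
$$p_j=e_1+\dots+e_j\quad(1\le j\le n),\qquad p_{n+1}=p_n-p_1 .$$
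Along this list, neurons $2,\dots,n$ turn on in succession, and then neuron $1$ turns off.

Put $\iota_j=\operatorname{diag}(p_j)A^1$ and $\theta_j=\eta\circ\iota_j$. The network $\theta_j$ is scalar and has depth $d-1$. Wherever $s^1(x)=p_j$, we have
$$F_\theta(x)=F_{\theta_j}(x),\qquad S_\theta(x)=p_j\otimes S_{\theta_j}(x).\tag{2}$$
If $\theta$ is generic, so is $\theta_j$. Indeed, $\mu_{\theta_j}(v)=\mu_\theta(p_j\otimes v)$, and the biases of $\theta_j$ are $b^2+W^2\operatorname{diag}(p_j)b^1,\ b^3,\dots,b^d$.

**Definition B.1.** For $d=1$, a *test set* for $\theta$ is any single point. For $d\ge2$, it is a union $X$ of blocks $X_1,\dots,X_{n+1}\subset\mathbb R$, lying in this order from left to right or from right to left, such that:

1. on $X_j$, no $z_i$ vanishes and the first-layer pattern is $p_j$;
2. for $j\le n$, the block $X_j$ is a test set for $\theta_j$;
3. $X_{n+1}$ is a single point $x_*$ at which every hidden layer has a neuron on.

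These conditions are expressed by finitely many strict inequalities. They therefore persist under small perturbations of $\theta$ and of the points of $X$. They do not involve the output bias.

**Lemma B.2.** *For any hidden widths at least two, some scalar network has a test set in $(0,1)$.*

*Proof.* For $n\ge2$, put $t_j=j/(n+1)$ and $I_j=(t_{j-1},t_j)$. The neurons
$$\sigma(t_n-x),\ \sigma(x-t_1),\ \dots,\ \sigma(x-t_{n-1})$$
have pattern $p_j$ on $I_j$, and at every real $x$ at least one of them is on. Choosing coefficients successively, form a linear combination of them plus a constant, $\psi_n$, whose values at $t_n,t_{n-1},\dots,t_0$ are $1,0,1,\dots$. For $j\le n$, the function $\psi_n$ agrees on $I_j$ with an affine map $\lambda_j$ taking $I_j$ onto $(0,1)$.

The *sawtooth* is the network $\theta$ given by $\psi_{n_{d-1}}\circ\dots\circ\psi_{n_1}$. For $d=1$ it is the identity, with test set $\{1/2\}$. For $d\ge2$, let $\rho$ be the sawtooth with $\psi_{n_1}$ omitted, and by induction let $Y\subset(0,1)$ be a test set for $\rho$. For $j\le n$ we have $\theta_j=\rho\circ\lambda_j$, which has the test set $X_j=\lambda_j^{-1}(Y)\subset I_j$. Take any $x_*\in I_{n+1}$. ∎

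Write $\langle Y\rangle$ for the rational span of $\{S_\theta(x):x\in Y\}$.

**Lemma B.3.** *Let $X$ be a test set for $\theta$.*

1. *$S_\theta$ is nonzero on $X$, and $\langle X\rangle=T$.*
2. *If $X$ is cut into a nonempty left part $Y$ and a nonempty right part $Z$, then $\langle Y\rangle\cap\langle Z\rangle\ne0$.*

*Proof.* Both statements are trivial for $d=1$. For $d\ge2$, induction and (2) show that $S_\theta\ne0$ on $X_j$ and $\langle X_j\rangle=p_j\otimes T_1$ for $j\le n$. Also $S_\theta(x_*)=p_{n+1}\otimes v$ with $v\ne0$. Since $p_1,\dots,p_n$ is a basis, the first statement follows.

If the cut splits a block, the second statement follows by induction. Otherwise, by symmetry, assume $X_1\subseteq Y$ and $x_*\in Z$. We have
$$p_1\otimes v+p_{n+1}\otimes v=p_n\otimes v .$$
If $X_n\subseteq Y$, this puts $p_{n+1}\otimes v$ in both spans. If $X_n\subseteq Z$, it puts $p_1\otimes v$ in both. ∎

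## Appendix C. Main Theorem and Proof

Let $\theta$ be generic, with test set $X$. Let $\theta'$ be **any** network of the same architecture such that $F_{\theta'}=F_\theta$ near $X$. Primes denote the data of $\theta'$. After moving $X$ slightly, we may assume that its points are regular for both networks.

**Lemma C.1.** *After a permutation of its first layer, $\theta'$ has first-layer pattern $p_j$ on $X_j$ for every $j$.*

*Proof.* By (1), $\mu_{\theta'}(S_{\theta'}(x))=\mu_\theta(S_\theta(x))$ on $X$. Since $\langle X\rangle=T$, the image of $\mu_{\theta'}$ contains that of $\mu_\theta$, which has dimension $\dim T$. So $\mu_{\theta'}$ is injective with the same image. The automorphism $\mu_{\theta'}^{-1}\mu_\theta$ of $T$ sends $S_\theta(x)$ to $S_{\theta'}(x)$ for all $x\in X$. The two families of tensors therefore satisfy the same linear relations.

*Where the neurons switch.* Traverse $X$ from $X_1$ towards $x_*$. Each first-layer neuron of $\theta'$ has an affine pre-activation, so it switches at most once.

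For $j\le n$, consider the run consisting of $X_j$ and the next point of $X$. Its tensors span a space of dimension $\dim T_1+1$, because $p_{j+1}$ is not a multiple of $p_j$. They cannot all lie in a single space $q\otimes T_1$, so some first-layer neuron of $\theta'$ switches during the run. There are $n$ runs and $n$ neurons. Hence each run contains exactly one switch, and each neuron switches exactly once.

Suppose a switch cut $X_j$ into two nonempty parts, with patterns $q\ne\tilde q$. Their tensors for $\theta'$ would lie in $q\otimes T_1$ and $\tilde q\otimes T_1$. For distinct $0/1$ vectors, these spaces meet only in $0$. This contradicts Lemma B.3(2) for $\theta_j$.

So $\theta'$ has a constant first-layer pattern $q_j$ on $X_j$. The $q_j$ are distinct, and they are nonzero by Lemma B.3(1).

*Which way they switch.* Since every neuron switches once, $q_1+q_{n+1}=(1,\dots,1)$. Since $S_\theta(x_*)\in\langle X_1\cup X_n\rangle$, we have $q_{n+1}\in\operatorname{span}(q_1,q_n)$. As $q_1$ and $q_{n+1}$ are independent, it follows that $q_n\in\operatorname{span}(q_1,q_{n+1})$.

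The only nonzero $0/1$ vectors in this span are $q_1$, $q_{n+1}$ and their sum. Because $n\ge2$, this forces $q_n=(1,\dots,1)$. The first $n-1$ switches therefore turn neurons on, and the last turns the remaining neuron off, as claimed. ∎

**Proposition C.2.** *Under the assumptions of this appendix, $\theta'\sim\theta$.*

*Proof.* We induct on $d$. For $d=1$, two affine functions that agree near a point are equal. For $d\ge2$, Lemma C.1 and (2) show that $F_{\theta'_j}=F_{\theta_j}$ near $X_j$. By induction,
$$\theta'_j\sim\theta_j\qquad(1\le j\le n).\tag{3}$$

*The first layer.* The composite of all the affine maps of a network, with the ReLUs omitted, is invariant under $G$. Write $A^d\circ\dots\circ A^2(h)=a\cdot h+\beta$. Then (3) gives
$$\sum_{i\le j}a_iz_i+\beta=\sum_{i\le j}a'_iz'_i+\beta'\qquad(1\le j\le n).$$
Subtracting consecutive equations gives $a_jz_j=a'_jz'_j$ for $j\ge2$. The slope of $a_jz_j$ is a sum of path products, so it is nonzero by (G1). Both $z_j$ and $z'_j$ are positive on $X_n$, so $z'_j$ is a positive multiple of $z_j$.

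The slopes of $z_1$ and $z'_1$ have the same sign, since both neurons turn off between $X_n$ and $x_*$. After rescaling the first layer of $\theta'$, which does not change any $\theta'_j$, we thus have
$$A'^1=A^1+ce_1\quad\text{for some }c\in\mathbb R .$$

*The later layers.* Let $\tau(h)=h+ce_1$. Then (3) reads $(\eta'\circ\tau)\circ\iota_j\sim\eta\circ\iota_j$ for $j\le n$.

The directions of $\iota_1,\dots,\iota_n$ form a triangular basis of $\mathbb R^n$. The maps $\iota_j$ and $\iota_{j+1}$ take the same value $y$ at the zero of $z_{j+1}$. The coordinates of $y$ are linear combinations of the entries of $b^1$ over the field $K$ generated by the weights of $\theta$. By (G2), the hidden biases of $\eta\circ y$ are therefore independent over $K$.

Lemma A.1 now gives $\eta'\circ\tau\sim\eta$. Acting on the later layers of $\theta'$, we may assume $\eta'=\eta\circ\tau^{-1}$.

*The constant $c$.* The two networks now have the same weights. By (1) and (G1),
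$$S_{\theta'}(x_*)=S_\theta(x_*)=p_{n+1}\otimes v,\qquad v\ne0 .$$
A nonzero tensor product of $0/1$ vectors determines its factors, so all patterns agree at $x_*$. Neuron $1$ is off there. The two networks therefore evaluate $\eta$ at $h=\iota_{n+1}(x_*)$ and at $h-ce_1$, with the same patterns. Hence
$$0=F_\theta(x_*)-F_{\theta'}(x_*)=c\,\mu_\theta(e_1\otimes v)/W^1_1 .$$
By (G1), $c=0$, and so $\theta'=\theta$. ∎

**Proof of Theorem 4.1.** Take the sawtooth of Lemma B.2 and set its output bias to zero. All nearby parameters have a test set, and almost all of them are generic. By Proposition C.2, the architecture $(1,n_1,\dots,n_{d-1},1)$ is good. Lemma A.2 completes the proof. ∎

## Appendix D. Hidden Layers of Width One

Call a hidden layer *thin* if it has width one, and *wide* otherwise. We first consider scalar networks in which no two thin layers are adjacent.

Let $\hat\theta$ be obtained from $\theta$ by deleting the ReLU of each thin layer $\ell$ and merging $A^\ell$ with $A^{\ell+1}$. All its hidden layers are wide. It is generic if $\theta$ is, since the path products are unchanged and each remaining bias changes only by a weight times a deleted bias.

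For thin $\ell$, let $u_\ell(x)$ be the pre-activation of layer $\ell$ computed with these ReLUs deleted. For any network $\theta$ and any regular point $x$,
$$\begin{aligned}&F_\theta=F_{\hat\theta}\text{ near }x&&\text{if every }u_\ell(x)>0,\\&F_\theta\text{ is constant near }x&&\text{otherwise.}\end{aligned}\tag{4}$$
In the second case, the first thin neuron with $u_\ell(x)\le0$ is off near $x$.

**Lemma D.1.** *There are a finite set $X\subset(0,1)$, compact intervals $J_\ell\subset(0,1)$ for the thin layers, and a nonempty open set $V$ of networks, invariant under changes of the output bias, such that every $\theta\in V$ satisfies:*

1. *$X$ is a test set for $\hat\theta$, and every $u_\ell$ is positive on $X$;*
2. *on $J_\ell$, the function $u_\ell$ takes both signs and $S_{\hat\theta}$ is never zero;*
3. *on $J_\ell$, we have $\min_Xu_m<u_m<\max_Xu_m$ for thin $m<\ell$;*
4. *on $J_\ell$, we have $u_m>0$ for thin $m>\ell$.*

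*Proof.* By compactness the conditions are open, and they do not involve the output bias. One example therefore suffices.

Take the sawtooth on the wide layers, with the test set $X$ of Lemma B.2. At each thin position insert $t\mapsto\sigma(t-\varepsilon)+\varepsilon$. Then $\hat\theta$ is the sawtooth, and $u_\ell=\Psi_\ell-\varepsilon$, where $\Psi_\ell$ is the composite of the maps $\psi_n$ preceding layer $\ell$.

Since $p_{n+1}=p_n-p_1$, the slope of $\psi_n$ beyond $t_n$ is $(n+1)\mp(n+1)\ge0$. Thus $\psi_n$ maps $[t_n,\infty)$ into $[1,\infty)$. By the construction of $X$, the set $\Psi_\ell(X)$ consists of the test set of the remaining sawtooth and possibly some points of $[1,\infty)$. This gives condition 1 for small $\varepsilon>0$.

Define $J_\ell$ by pulling $[\varepsilon/2,2\varepsilon]$ back through the branch $I_n\to(0,1)$ of each preceding $\psi_n$. Condition 2 holds because each wide layer always has a neuron on.

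For thin $m<\ell$, layer $m+1$ is wide, say of width $n$. Then $\Psi_m(J_\ell)\subset I_n$, while $\Psi_m(X)$ meets both $I_1$ and $I_{n+1}$. This gives condition 3.

For thin $m>\ell$, we have $\Psi_m=\Psi\circ\Psi_\ell$, where $\Psi$ is a nonempty composite of maps $\psi_n$. For odd $n$ we have $\psi_n(t)=(n+1)t$ near $0$, and for even $n$ we have $\psi_n(0)=1$. So either $\Psi(t)\ge4t$ for small $t\ge0$, or $\Psi(0)\ge1$. In both cases $\Psi>\varepsilon$ on $[\varepsilon/2,2\varepsilon]$ when $\varepsilon$ is small, giving condition 4. ∎

**Proposition D.2.** *If $\theta\in V$ is generic and $\theta'$ is any network of the same architecture with $F_{\theta'}=F_\theta$ on $(0,1)$, then $\theta'\sim\theta$.*

*Proof.* Move $X$ slightly so that its points are regular for all networks involved and the conditions of Lemma D.1 still hold. Near $X$, the function $F_\theta=F_{\hat\theta}$ has nonzero slope. By (4), every $u'_\ell$ is positive on $X$, and $F_{\hat\theta'}=F_{\hat\theta}$ near $X$. By Proposition C.2, after acting on the wide layers we may assume $\hat\theta'=\hat\theta$.

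For thin $\ell$, the maps $A'^{\ell+1}\circ A'^\ell$ and $A^{\ell+1}\circ A^\ell$ are then two factorizations through $\mathbb R$ of the same nonconstant affine map. So there is an affine bijection $\kappa_\ell$ of $\mathbb R$ with
$$A'^\ell=\kappa_\ell\circ A^\ell,\qquad A'^{\ell+1}=A^{\ell+1}\circ\kappa_\ell^{-1},\qquad u'_\ell=\kappa_\ell\circ u_\ell .$$
It remains to show that each $\kappa_\ell$ is multiplication by a positive number. We use descending induction on $\ell$.

On $J_\ell$, both $u_m$ and $u'_m$ are positive for every thin $m\ne\ell$. For $m>\ell$, this follows from condition 4 and the induction hypothesis. For $m<\ell$, it follows from condition 3, because both functions are positive on $X$ and $\kappa_m$ is affine.

By condition 2 and (G1), $F_{\hat\theta}$ has nonzero slope at all but finitely many points of $J_\ell$. Hence, outside a finite subset of $J_\ell$, (4) gives
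$$u_\ell(x)>0\iff F_\theta\text{ has nonzero slope at }x\iff\kappa_\ell(u_\ell(x))>0 .$$
Since $u_\ell(J_\ell)$ is a neighborhood of $0$, the map $\kappa_\ell$ is increasing and fixes $0$. ∎

**Proof of Theorem 4.2.** Necessity is Proposition 5.1. For sufficiency, by Lemma A.2 we need only show that the corresponding scalar architecture is good. If no two thin layers are adjacent, this follows from Proposition D.2 with the output bias set to zero.

Otherwise, the only adjacent thin layers are $d-2$ and $d-1$. Then $F_\theta=a\,\sigma(F_\rho)$, where $\rho=(A^1,\dots,A^{d-1})$ is a scalar network with a free output bias and no adjacent thin hidden layers. The conditions
$$a\ne0,\qquad \rho\in V,\qquad F_\rho>0\text{ on }[0,1]$$
define an open subset of $\Omega$. It is nonempty because the output bias of $\rho$ may be taken large.

Take a parameter in this set with $\rho$ generic, and suppose $a'\sigma(F_{\rho'})=a\,\sigma(F_\rho)$. Then $a'$ has the sign of $a$, so after a scaling we may assume $a'=a$. It follows that $F_{\rho'}=F_\rho$ on $(0,1)$. Proposition D.2 gives $\rho'\sim\rho$, and hence $\theta'\sim\theta$. ∎
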